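\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ind{{\mathbb I}}
\def\eps{{\varepsilon}}
\def\TV{{\rm TV}}
\def\Tr{{\sf Tr}}
\def\SDP{{\sf SDP}}
\def\Bin{{\rm Bin}}
\def\bA{{\boldsymbol A}}
\def\bB{{\boldsymbol B}}
\def\bD{{\boldsymbol D}}
\def\bM{{\boldsymbol M}}
\def\bY{{\boldsymbol Y}}
\def\id{{\mathbf I}}
\def\J{{\mathbf J}}

\title{A Short Proof of the Statistical Threshold for Motif Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A copy of a given graph, the `motif', is planted in a dense Erd\H{o}s--R\'enyi
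graph. Javadi and Montanari proved that the maximum density of a small motif
determines whether it can be detected. We give a short proof of their
threshold. Each vertex of the motif is confined to its own block of vertices,
and the blocks are revealed. Two random placements then agree at each vertex
independently, and the second moment is bounded by a product, with no counting
of overlaps.

Their theorem has a supplementary clause on motifs of sub-logarithmic density.
We show that this clause is false as stated, and prove a corrected version with
the optimal leading-order bound on the density.

We also give short proofs of their lower bounds for a semidefinite relaxation
and for many planted copies, the latter under weaker assumptions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Biological and social networks are often described through their motifs, the
small subgraphs that occur more often than chance would explain \cite{Milo}.
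Javadi and Montanari \cite{JM} turned the search for a motif into the following
testing problem.

Fix $q\in(0,1)$, and let $H=H_n$ be a graph with $k\le n$ vertices and at least
one edge. Under the null law $\prob_{0,n}$, each pair of elements of $[n]$ is an
edge independently with probability $q$. To sample from the planted law
$\prob_{1,n}$, draw a graph from $\prob_{0,n}$ and an independent uniformly
random \emph{labeling}, that is, an injection $\varphi:V(H)\to[n]$. Then add the
edges $\varphi(E(H))$.

\begin{definition}
The \emph{risk} of a test $T$ is $\prob_{0,n}(T=1)+\prob_{1,n}(T=0)$. The laws
are \emph{strongly distinguishable} if some sequence of tests has risk tending
to $0$. They are \emph{weakly distinguishable} if some sequence of tests has
risk with upper limit less than $1$.
\end{definition}

Which motifs can be detected? The answer involves the maximum density
\[
d=d(H)\equiv\max_{F\subseteq H}\frac{e(F)}{v(F)}\,.
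\]
We regard Theorems 1 and 2 of \cite{JM} as the main result of that paper. For
$k=o(n)$, they make three assertions.
\begin{itemize}
\item[(I)] The laws are strongly distinguishable if
$\liminf_{n} d\log(1/q)/\log n>1$.
\item[(II)] They are not weakly distinguishable if
$\limsup_{n}\big[d\log(1/q)+\tfrac52\log k\big]/\log n<1$.
\item[(III)] They are not weakly distinguishable if $d=o(\log k)$ and
$k=o(\sqrt n)$.
\end{itemize}
Together, (I) and (II) locate the threshold for all motifs with $k=n^{o(1)}$.
Assertion (I) is a union bound, and the work lies in (II).

The paper is organized as follows.
\begin{enumerate}
\item Section \ref{sec:stat} gives (I) and (II), the latter with $2$ in place of
$5/2$. The complete proof is in Appendix \ref{app:stat}, up to the end of
\ref{app:lower}. The same section shows that \emph{(III) is false}, and gives a
corrected statement.
\item Section \ref{sec:sdp} recovers the lower bound of \cite{JM} for a
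semidefinite programming (SDP) relaxation, with the same constant.
\item Section \ref{sec:mult} strengthens their lower bound for many planted
copies, by reducing it to the case of one copy.
\end{enumerate}
No result of \cite{JM} is used in the proofs. We do not revisit their spectral
algorithms or their edge-counting test.

\subsection{Related work}

The argument for (I) is the classical first moment bound for subgraph
containment \cite{ER}, and we prove it as \cite{JM} does. For (II), our starting
point is also standard: the second moment of the likelihood ratio is an
exponential moment of the number of edges shared by two random copies of $H$
\cite{ABDL,EH}. Proofs differ in how they control this overlap.

Javadi and Montanari count pairs of labelings with $u$ common vertices, and bound
the number of common edges by $du$. They then apply Stirling's formula and
estimate the resulting exponent uniformly in $u$. Elimelech and Huleihel
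\cite{EH}, in the closest later work, treat a more general model by expanding the
second moment over subgraphs of $H$ and estimating the probability that a random
copy contains each of them. They obtain lower bounds of type (II), and we claim
no novelty for the constant $2$. For $d=o(\log k)$ they prove that detection is
impossible if $e(H)$ and the squared maximum degree are at most $n^{1-\eps}$.
This is consistent with our counterexample to (III). Another way to handle the
dependence in an overlap is to compare it with independent variables through
negative association \cite{ABDL,AALRS}.

We keep the bound $du$, but change the experiment so that the dependence never
arises. No enumeration, expansion or correlation inequality is then needed. The
device of giving each planted vertex its own block is borrowed: it underlies
color coding \cite{AYZ} and the $k$-partite planted clique problem \cite{BB}.
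Our counterexample to (III) is an unbalanced complete bipartite graph. Detection
of planted bipartite graphs is studied in \cite{RHS}.

The SDP originates in \cite{ZKRW}. Our feasible point is a variant of the
Kronecker product witness of \cite{JM}, and the simplification lies in its
verification. Section \ref{sec:mult} uses the standard hybrid argument, together
with a sum over connected components of the overlap. Such sums are familiar from
cluster expansions and from Riordan's work on spanning subgraphs \cite{Rio}.

\subsection{Notations}

A graph $F$ has $v(F)$ vertices, $e(F)$ edges and adjacency matrix $\bA_F$. The
maximum degree of $H$ is $\Delta$, and $e_H(S)$ counts the edges of $H$ inside
$S\subseteq V(H)$. Thus $e_H(S)\le d|S|$. We identify $V(H)$ with $[k]$, and
usually omit the dependence of $H,k,d,\Delta$ on $n$.

The identity and all-ones matrices of order $r$ are $\id_r$ and $\J_r$. For a
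symmetric matrix $\bM$, we write $\lambda_1(\bM)$ and $\lambda_{\min}(\bM)$ for
its extreme eigenvalues, and $\Sigma(\bM)$ for the sum of its entries. Total
variation distance is $\|P-Q\|_{\TV}=\max_A|P(A)-Q(A)|$. Every test has risk at
least $1-\|\prob_{1,n}-\prob_{0,n}\|_{\TV}$, so the laws are not weakly
distinguishable if this distance tends to zero.

\section{Statistical limits}
\label{sec:stat}

The first theorem contains (I).

\begin{theorem}\label{thm:upper}
If $nq^{d}\to0$, then $\prob_{0,n}$ and $\prob_{1,n}$ are strongly
distinguishable.
\end{theorem}

The second contains (II), in non-asymptotic form.

\begin{theorem}\label{thm:lower}
Let $\rho\equiv k^2q^{-d}/n$. For all $n$, $q$ and $H$,
\begin{equation}\label{eq:main}
4\,\|\prob_{1,n}-\prob_{0,n}\|_{\TV}^2\le \exp(2\rho)-1\,.
\end{equation}
Hence the laws are not weakly distinguishable if $\rho\to0$, and in particular if
\begin{equation}\label{eq:two}
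\limsup_{n\to\infty}\frac{d\log(1/q)+2\log k}{\log n}<1\,.
\end{equation}
\end{theorem}

Theorem \ref{thm:lower} also gives (III) when $k\le n^{1/2-\eps}$ for a fixed
$\eps>0$. On the whole range $k=o(\sqrt n)$, however, the admissible value of
$d\log(1/q)$ is only about $\log\log n$.

\begin{theorem}\label{thm:sparse}
Fix $q\in(0,1)$.
\begin{itemize}
\item[(a)] If $k=o(\sqrt n)$ and $q^{-d}=O(\log n)$, then the laws are not
weakly distinguishable.
\item[(b)] For every $\eps>0$ there are motifs with $k=o(\sqrt n)$,
$d=o(\log k)$ and $q^{-d}=O((\log n)^{1+\eps})$ for which the laws are strongly
distinguishable. In particular, (III) is false.
\item[(c)] The coefficient $2$ in \eqref{eq:two} cannot be replaced by a smaller
constant.
\end{itemize}
\end{theorem}

\begin{remark}
The gap in \cite{JM} is in the proof of their Lemma C.2. An exponent $f(u^*)$ is
said to diverge, on the basis of a lower bound that amounts to
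$\log(1/\rho)-O(1)$. The hypotheses of (III) do not force $\rho\to0$. The two
examples to which they apply (III) remain valid, see Appendix \ref{app:ex}.
\end{remark}

\section{Efficient tests: the SDP relaxation}
\label{sec:sdp}

Let $G$ be a graph on $[n]$. The relaxation studied in \cite{JM} has a symmetric
matrix variable $\bY$, with rows and columns indexed by $[n]\times[k]$. Its value
$\SDP(G;H)$ is the maximum of $\Tr((\bA_G\otimes\bA_H)\bY)$ subject to
\begin{gather}
\bY\succeq0,\quad 0\le\bY\le1,\quad
\sum_{j\in[n]}Y_{(j,i),(j,i)}=1\ \ \forall i,\quad
\sum_{i\in[k]}Y_{(j,i),(j,i)}\le1\ \ \forall j,\label{eq:sdp1}\\
\Sigma(\bY)=k^2.\label{eq:sdp2}
\end{gather}
The associated test rejects the null when $\SDP(G;H)\ge2e(H)$, as happens
whenever $G$ contains $H$. The next statement is Theorem 5 of \cite{JM}.

\begin{theorem}\label{thm:sdp}
Assume $k=o(n)$ and
\[
\limsup_{n\to\infty}\frac{\lambda_1(\bA_H)}{\sqrt n}<\frac14\sqrt{\frac q{1-q}}\,.
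\]
Then $\prob_{0,n}\big(\SDP(G;H)\ge2e(H)\big)\to1$.
\end{theorem}

\begin{remark}
Two observations shorten the proof. Diagonalizing the $k\times k$ factor of the
witness reduces its positivity to a single $n\times n$ matrix inequality, which
replaces the block decomposition and Schur complement estimate of \cite{JM}.
Also, \eqref{eq:sdp2} can be met by convexity, so no coefficients have to be
computed.
\end{remark}

\section{The case of many planted copies}
\label{sec:mult}

Let $\prob_{m,n}$ be the law obtained by planting $m$ copies of $H$, using
independent uniform labelings. The next bound depends on the maximum degree of
the motif instead of its number of vertices.

\begin{theorem}\label{thm:mult}
For $q\in(0,1)$ and $\eps>0$ there is a constant $C=C(q,\eps)$ with the following
property. If $\Delta^2q^{-d}\le n^{1-\eps}$, then for all $m\ge1$
\[
\|\prob_{m,n}-\prob_{0,n}\|_{\TV}\le C\,\frac{m\,e(H)}{n}\,.
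\]
\end{theorem}

\begin{remark}
Theorem 6 of \cite{JM} rules out weak distinguishability when both $k^{5/2}m$ and
$k^{5/2}q^{-d}$ are eventually at most $n^{1-\eps}$. It follows from Theorem
\ref{thm:mult}, since $\Delta\le k$ and $e(H)\le k^2$. Our condition
$m\,e(H)=o(n)$ complements their Theorem 7, by which counting edges succeeds when
$m\,e(H)/n\to\infty$.
\end{remark}

\begin{remark}
If $d=o(\log k)$, then $q^{-d}=n^{o(1)}$. The case $m=1$ therefore recovers, for
the present model, the sub-logarithmic lower bound of \cite[Theorem 1]{EH} quoted
above.
\end{remark}

\appendix

\section{Examples: Statistical limits}
\label{app:ex}

\begin{example}
A clique has $d=(k-1)/2$. Theorems \ref{thm:upper} and \ref{thm:lower} give the
classical threshold $k\sim2\log n/\log(1/q)$.
\end{example}

\begin{example}
In \cite{JM}, assertion (III) is applied to regular trees and to powers of
cycles. A tree has $d<1$, so Theorem \ref{thm:sparse}(a) gives the same
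conclusion. A power of a cycle has $\Delta=2d$ and $e(H)=dk$. If $d=o(\log k)$
and $k=o(\sqrt n)$, it is undetectable by Theorem \ref{thm:mult}.
\end{example}

\begin{example}
The hypercube on $k$ vertices has $\Delta=2d=\log_2k$, so $q^{-d}=k^{1/\gamma}$
with $\gamma=2/\log_2(1/q)$. Suppose $q<1/4$, so that $\gamma<1$. By Theorems
\ref{thm:upper} and \ref{thm:mult}, detection is possible for
$k\ge n^{\gamma+\eps}$ and impossible for $k\le n^{\gamma-\eps}$. The lower bound
in \cite{JM} has exponent $2\gamma/(2+5\gamma)$.
\end{example}

\section{Proofs: Statistical limits}
\label{app:stat}

We first record the standard second moment bound.

\begin{lemma}\label{lem:second}
Let $P$ be the law obtained by planting $H$ at a random labeling $\varphi$ with
any distribution, and let $\psi$ be an independent copy of $\varphi$. Then
\[
4\,\|P-\prob_{0,n}\|_{\TV}^2\le \E\, q^{-|\varphi(E(H))\cap\psi(E(H))|}-1\,.
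\]
\end{lemma}

\begin{proof}
The likelihood ratio is
$L(G)=q^{-e(H)}\,\E_\varphi\,\ind\{\varphi(E(H))\subseteq E(G)\}$. By
Cauchy--Schwarz, the left side equals $(\E_{0,n}|L-1|)^2\le\E_{0,n}L^2-1$. Two
copies of $H$ that share $j$ edges are both present under $\prob_{0,n}$ with
probability $q^{2e(H)-j}$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Choose $F\subseteq H$ with $e(F)=d\,v(F)$, and reject the null if $G$ contains a
copy of $F$. This always happens under $\prob_{1,n}$. Under $\prob_{0,n}$ it has
probability at most $n^{v(F)}q^{e(F)}=(nq^d)^{v(F)}\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Let $b=\lfloor n/k\rfloor\ge n/(2k)$. Choose disjoint blocks
$B_1,\dots,B_k\subseteq[n]$ of size $b$ uniformly at random, and then choose each
$\varphi(i)$ uniformly from $B_i$, independently. By symmetry, $\varphi$ is a
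uniform labeling. So $\prob_{1,n}$ is an average of the planted laws $P_B$ given
the blocks, and by convexity it suffices to prove \eqref{eq:main} for each $P_B$.

Fix the blocks, let $\psi$ be an independent copy of $\varphi$, and put
$S=\{i:\varphi(i)=\psi(i)\}$. This set contains each $i\in[k]$ independently with
probability $1/b$. Since the blocks are disjoint, the two copies of $H$ share
exactly $e_H(S)\le d|S|$ edges. By Lemma \ref{lem:second},
\begin{equation}\label{eq:product}
1+4\,\|P_B-\prob_{0,n}\|_{\TV}^2\le\E\,q^{-e_H(S)}\le\E\,q^{-d|S|}
\le\Big(1+\frac{q^{-d}}{b}\Big)^k\le\exp(2\rho)\,.
\end{equation}
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

Parts (b) and (c) use the complete bipartite graph $K_{a,s}$. Each of its edges
has an endpoint on the side of size $s$, where the degrees equal $a$. Hence
$d(K_{a,s})\le a$.

\begin{lemma}\label{lem:biclique}
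For $H=K_{a,s}$, the laws are strongly distinguishable if
\begin{equation}\label{eq:biclique}
\frac{s^2}{(nq^a+s)\,a\log n}\to\infty\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=(n-a)q^a$ and $t=(1-q)s/2$. Reject the null if some set of $a$ vertices
has at least $\mu+t$ common neighbors. Under $\prob_{0,n}$, a given set has
$\Bin(n-a,q^a)$ common neighbors. By the Chernoff bound, the rejection
probability is at most
\[
n^a\exp\Big(-\frac{t^2}{2(\mu+t)}\Big)\to0\,.
\]
Under $\prob_{1,n}$, the planted side of size $a$ has $s+\Bin(n-a-s,q^a)$ common
neighbors. This variable has mean $\mu+s(1-q^a)\ge\mu+2t$ and variance at most
$\mu$. By Chebyshev's inequality, the test accepts with probability at most
$\mu/t^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
(a) Keep the notation of \eqref{eq:product}, and put $x=q^{-d}/b$. For every $S$,
\[
q^{-e_H(S)}-1\le\sum_{\{i,j\}\in E(H)}\ind\{i,j\in S\}\;q^{-d|S|}\,,
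\]
because the left side vanishes when $S$ spans no edge. Taking expectations,
\[
4\,\|P_B-\prob_{0,n}\|_{\TV}^2\le e(H)\,x^2(1+x)^{k-2}\le dk\,x^2\exp(2\rho)\,.
\]
The hypotheses give $dk\le n^{1/2+o(1)}$, $x\le 2kq^{-d}/n\le n^{-1/2+o(1)}$ and
$\rho=o(\log n)$. The right side is therefore at most $n^{-1/2+o(1)}$.

(b) Take $H=K_{a,s}$ with
\[
a=\Big\lceil\frac{(1+\eps)\log\log n}{\log(1/q)}\Big\rceil,\qquad
s=\Big\lfloor\frac{\sqrt n}{(\log n)^{\eps/4}}\Big\rfloor.
\]
Then $k=a+s=o(\sqrt n)$, $d\le a=o(\log k)$ and $q^{-d}=O((\log n)^{1+\eps})$.
Since $nq^a+s=O(n/(\log n)^{1+\eps})$, the ratio in \eqref{eq:biclique} is at
least a constant times $(\log n)^{\eps/2}/\log\log n$. Lemma \ref{lem:biclique}
applies.

(c) Given $c<2$, choose $\alpha$ with $1/2<\alpha<1-c/4$. Take $H=K_{a,s}$ with
$a=\lceil\alpha\log n/\log(1/q)\rceil$ and $s=\lfloor n^{1/4}\rfloor$. Then
\[
\limsup_{n\to\infty}\frac{d\log(1/q)+c\log k}{\log n}\le\alpha+\frac c4<1\,.
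\]
Yet the ratio in \eqref{eq:biclique} is at least
$n^{\min(\alpha-1/2,\,1/4)-o(1)}$, so the laws are strongly distinguishable.
\end{proof}

\section{Proofs: SDP relaxation}

Write $\bA=\bA_G$ and $\lambda=\lambda_1(\bA_H)$. Let $\bD$ be the diagonal
matrix of degrees of $G$, and let $w=2e(G)$. The construction is deterministic.

\begin{lemma}\label{lem:witness}
If $w\ge nk$ and $\bD+(2\lambda-1)\bA\succeq0$, then $\SDP(G;H)\ge2e(H)$.
\end{lemma}

\begin{proof}
The spectrum of $\bA_H$ lies in $[-\lambda,\lambda]$, and
$\lambda\ge\max(1,2e(H)/k)$. Set $\bB=\lambda\id_k+\bA_H$ if $2\lambda\le k$, and
$\bB=\J_k$ otherwise. In both cases $\bB-\id_k$ has nonnegative entries, and
\[
0\preceq\bB\preceq2\lambda\id_k,\qquad \Sigma(\bB)\le k^2,\qquad
\Tr(\bA_H\bB)=2e(H)\,.
\]
Define
\[
\bY_0=\frac1w\big[\bD\otimes\id_k+\bA\otimes(\bB-\id_k)\big],\qquad
\bY_1=\frac1n\,\J_{nk}\,.
\]
Diagonalizing $\bB$ turns $w\bY_0$ into a direct sum of matrices
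$\bD+(\beta-1)\bA$ with $\beta\in[0,2\lambda]$. Each is a convex combination of
the Laplacian $\bD-\bA\succeq0$ and of $\bD+(2\lambda-1)\bA\succeq0$. Thus
$\bY_0\succeq0$, and clearly $\bY_1\succeq0$.

Both matrices have nonnegative entries. Their diagonal entries at $(j,i)$ are
$\deg(j)/w$ and $1/n$, which sum to $1$ over $j$ and to at most $1$ over $i$. A
positive semidefinite matrix with diagonal entries at most $1$ has all entries at
most $1$. So both matrices satisfy \eqref{eq:sdp1}.

Since $\Tr(\bA^2)=w$ and $\Tr(\bA_H)=0$, the objective value of $\bY_0$ is
$\Tr(\bA_H\bB)=2e(H)$. That of $\bY_1$ is $2e(H)w/n\ge2e(H)$. Finally,
\[
\Sigma(\bY_0)=\Sigma(\bB)\le k^2\le nk^2=\Sigma(\bY_1)\,,
\]
so some convex combination of $\bY_0$ and $\bY_1$ also satisfies
\eqref{eq:sdp2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sdp}}

By the Chernoff bound, with high probability all degrees of $G$ are
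$(1+o(1))nq$. In particular $w\ge nk$. The F\"uredi--Koml\'os theorem \cite{FK}
states that, for fixed $q$, the spectral norm of $\bA-\E\bA$ is at most
$(2+o(1))\sqrt{nq(1-q)}$ with high probability. As $\E\bA\succeq-q\id_n$, it
follows that $\lambda_{\min}(\bA)\ge-(2+o(1))\sqrt{nq(1-q)}$.

By hypothesis, $1\le\lambda\le\frac{1-\eps}{4}\sqrt{nq/(1-q)}$ for some $\eps>0$
and all large $n$. Hence, with high probability,
\[
\lambda_{\min}\big(\bD+(2\lambda-1)\bA\big)
\ge(1-o(1))nq-2\lambda\,(2+o(1))\sqrt{nq(1-q)}\ge(\eps-o(1))\,nq\,,
\]
and Lemma \ref{lem:witness} applies. \qed

\section{Proofs: Many planted copies}

\subsection{Proof of Theorem \ref{thm:mult}}

Adding $j$ independent random copies of $H$ maps $\prob_{0,n}$ to $\prob_{j,n}$
and $\prob_{1,n}$ to $\prob_{j+1,n}$. This operation cannot increase total
variation distance, so
\[
\|\prob_{m,n}-\prob_{0,n}\|_{\TV}
\le\sum_{j=0}^{m-1}\|\prob_{j+1,n}-\prob_{j,n}\|_{\TV}
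\le m\,\|\prob_{1,n}-\prob_{0,n}\|_{\TV}\,.
\]
It remains to treat $m=1$. Enlarging $C$, we may assume that $e(H)\le n$ and that
$27n^{-\eps}\le n^{-\eps/2}/2$.

Let $\Gamma$ be the graph on $[k]^2$ in which $(i,i')$ and $(j,j')$ are adjacent
when $\{i,j\}$ and $\{i',j'\}$ are both edges of $H$. It has $2e(H)^2$ edges and
maximum degree $\Delta^2$. For independent uniform labelings $\varphi,\psi$, put
$R=\{(i,i'):\varphi(i)=\psi(i')\}$. The induced graph $\Gamma[R]$ is isomorphic
to the intersection of the two copies of $H$. Hence a component of $\Gamma[R]$
with $u$ vertices has at most $h(u)\equiv\min(du,u^2)$ edges.

Let $U\subseteq[k]^2$ have $u$ elements. Given $\varphi$, the event
$U\subseteq R$ is either impossible or prescribes $u$ values of $\psi$. In the
latter case its probability is $1/\big(\binom nu u!\big)$. Since
$\binom nu\ge(n/u)^u$ and $u!\ge(u/3)^u$, we get
$\prob(U\subseteq R)\le(3/n)^u$.

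Call $U$ a \emph{cluster} if $|U|\ge2$ and $\Gamma[U]$ is connected, and give it
the weight $z(U)=(3/n)^{|U|}q^{-h(|U|)}$. The components of $\Gamma[R]$ that
contain an edge form a family $\mathcal F$ of disjoint clusters, whose union lies
in $R$. Summing over the possible families,
\begin{equation}\label{eq:clusters}
\E\,q^{-e(\Gamma[R])}\le\sum_{\mathcal F}\prod_{U\in\mathcal F}z(U)
\le\prod_{U}\big(1+z(U)\big)\le\exp(Z),\qquad Z\equiv\sum_U z(U)\,,
\end{equation}
where the last product and sum run over all clusters.

A cluster of size $u$ that contains a given edge can be explored by breadth-first
search from the two endpoints. Each of its $u$ vertices examines at most
$\Delta^2$ neighbors, in a fixed order. The cluster is determined by which $u-2$
of these $u\Delta^2$ slots add a new vertex. So there are at most
$\binom{u\Delta^2}{u-2}\le(9\Delta^2)^{u-2}$ such clusters, and
\[
Z\le18\,\frac{e(H)^2}{n^2}\sum_{u\ge2}\Big(\frac{27\Delta^2}{n}\Big)^{u-2}q^{-h(u)}\,.
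\]
Let $r=2+\lceil4/\eps\rceil$. Each term with $u\le r$ is at most $q^{-r^2}$.
Since $q^{-d}\le n$, each term with $u>r$ is at most
\[
q^{-2d}\,(27n^{-\eps})^{u-2}\le n^{2-\eps(u-2)/2}\,2^{-(u-2)}\le2^{-(u-2)}\,.
\]
Therefore $Z\le C_1e(H)^2/n^2\le C_1$, for some $C_1=C_1(q,\eps)$. Lemma
\ref{lem:second} and \eqref{eq:clusters} now give
\[
4\,\|\prob_{1,n}-\prob_{0,n}\|_{\TV}^2\le\exp(Z)-1
\le C_1\exp(C_1)\,\frac{e(H)^2}{n^2}\,,
\]
which proves the theorem. \qed

\end{document}
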